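# Statistical Learning from Biased Training Samples That Do Not Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon and Laforgue extended Empirical Risk Minimization to $K$ biased training samples whose supports overlap. Their overlap condition excludes the most common stratified design, a partition. We determine what is lost when the condition is dropped and the stratifying covariate is only assumed to be log-concave. With $m$ observations from each of $K$ disjoint intervals of unknown probabilities, the minimax cost of debiasing is of order $\min\{1,\ m^{-1/3}+\sqrt{K/m}\}$, with universal constants. The lower bound persists under overlaps of mass up to $m^{-1/3}$. When $K\ge m^{1/3}$, it persists even if neighbouring strata share a constant fraction of their mass. For an arbitrary convex partition of $\mathbb R^q$ with one designated stratum that is not negligible, the cost lies between $c\,m^{-1/3}$ and $CK^5(\log m/m)^{1/3}$, whatever the dimension. An example shows that no such bound holds for nonconvex strata.

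## 1. Introduction

In statistical learning, $Z$ is a random variable with unknown distribution $P$, and one seeks a rule $\theta\in\Theta$ with small risk $L(\theta)=\mathbb E_P[\psi(Z,\theta)]$. The training data often come from $K$ biased sources. The $k$-th source samples from $dP_k=\omega_k\,dP/\Omega_k$, where the biasing function $\omega_k$ is known and the constant $\Omega_k$ is not. Vardi [23] and Gill, Vardi and Wellner [9] showed how to estimate $P$ in this model. Clémençon and Laforgue [4] proved that Empirical Risk Minimization (ERM) with respect to this estimate retains the usual square-root rate. They require the graph that joins $k$ and $l$ when $P\{\omega_k\omega_l>0\}\ge\kappa$ to be connected for some $\kappa>0$. They observe that their guarantees improve with the overlap and that learning is impossible without it.

For unrestricted $P$ this impossibility is genuine, because connectivity is necessary for identifiability [9]. Later work accordingly keeps some form of overlap. This includes the extension to approximate biasing functions [5], the theory of learning from several data providers [15], and recent finite-sample bounds for normalizing constants [18]. Yet strata such as age brackets, catchment areas or the leaves of a decision tree are disjoint. We ask whether a qualitative assumption on $P$ can replace overlap, and how much overlap it is worth.

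Several lines of work are related. In molecular simulation, windows are joined by integrating local slopes under a Gaussian approximation [12], or by balancing fluxes between Voronoi cells [22]. Jumps of a smooth density at a known point are estimated in [17]. Truncated statistics recovers a distribution from a single region, when it is Gaussian [6] or has a very smooth log-density [7]. The idea of matching densities at a common boundary is therefore not new. To our knowledge, however, neither minimax rates for disjoint strata nor guarantees under a shape constraint alone have been obtained.

We assume that the covariate defining the strata has a log-concave density, and nothing about the rest of $Z$. Two difficulties arise. On the line, the boundary value of a log-concave density cannot be estimated uniformly well, and the errors made at $K-1$ boundaries accumulate. In $\mathbb R^q$, estimating a log-concave density suffers from the curse of dimensionality [13], and the union of two neighbouring strata need not be convex. Nevertheless, we obtain the exact rate in $K$ and $m$ for intervals. For convex partitions we obtain a dimension-free rate, optimal in $m$ up to a logarithmic factor. Under log-concavity the overlap assumption of [4] can thus be removed, and the price is a cube-root rate.

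Section 2 presents the framework and two debiasing procedures. Section 3 states the upper and lower bounds. The longer proofs are in the Appendix.

## 2. Background and Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Suprema are assumed to be measurable.

### 2.1. Disjoint Strata - The Statistical Framework

Let $X\in\mathbb R^q$ be a known function of $Z$, and write $P(B)$ for $P\{X\in B\}$. We observe $K\ge2$ independent samples $\mathcal D_k$. Each consists of $m\ge2$ independent draws from $P_k=P(\cdot\mid X\in A_k)$ and has empirical distribution $\widehat P_k$. Thus $\omega_k(Z)=\mathbb I\{X\in A_k\}$ and $\Omega_k=P(A_k)$.

**Assumption 1.** The strata $A_1,\dots,A_K$ are known, convex and pairwise disjoint. Their unknown probabilities $\Omega_k$ are positive and sum to one.

**Assumption 2.** The covariate $X$ has a log-concave density $f$.

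**Assumption 3.** The losses $\psi(\cdot,\theta)$ take values in $[0,1]$ and form a VC-subgraph class of dimension at most $V$, where $V\ge1$.

Strata defined by thresholds on one coordinate, or on one linear score, correspond to $q=1$, whatever the dimension of $Z$.

**Example 1 (A shifted kink).** Let $A_1=(-\infty,0]$, $A_2=(0,\infty)$ and $f_\pm(x)=e^{-|x\mp h|}/2$. The two values of $\Omega_1$ differ by about $h$. On each stratum, $\log(f_+/f_-)$ is constant except on an interval of length $h$, where it varies by $2h$. About $h^{-3}$ observations are therefore needed to tell $f_+$ from $f_-$.

### 2.2. Learning without Overlap - Two Debiasing Procedures

Given an estimate $\widehat\Omega$ of $\Omega=(\Omega_1,\dots,\Omega_K)$, let $\tilde\theta$ minimize the debiased risk

$$\widetilde L(\theta)=\int\psi(z,\theta)\,d\widetilde P(z),\qquad \widetilde P=\sum_{k=1}^K\widehat\Omega_k\widehat P_k .$$

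It remains to construct $\widehat\Omega$.

**Intervals.** Let $q=1$, and let $a_k$ be the common endpoint of $A_k$ and $A_{k+1}$, with $a_1<\dots<a_{K-1}$. Fix a small universal constant $\tau_0\le1/200$ and put $N=\lfloor m/2\rfloor$. We suppose $\tau_0N\ge1$, since our bound is trivial otherwise.

The *matching step* uses $N$ observations per stratum and integers $1\le j_k\le\tau_0N$. For a cut point $a$ bounding $A_k$, let $D_{(1)}\le\dots\le D_{(N)}$ be the distances from $a$ to the observations of that stratum, and set

$$\widehat f_k(a)=\frac{j_k}{2(N+1)}\,\frac{D_{(2j_k)}}{D_{(j_k)}^2}.\tag{2.1}$$

This is a Richardson extrapolation of the classical spacing estimator [1]. The step returns the probability vector that satisfies $\widehat\Omega_k\widehat f_k(a_k)=\widehat\Omega_{k+1}\widehat f_{k+1}(a_k)$ for all $k<K$.

> **Procedure 1.**
>
> (i) Run the matching step on the first half of each sample, with $j_k=\lfloor\tau_0N\rfloor$. From its output $\Omega^0$, compute
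> $$\pi_k=\Omega^0_k\Big/\min\Big\{\sum_{l\le k}\Omega^0_l,\ \sum_{l\ge k}\Omega^0_l\Big\}^{1/2}.$$
>
> (ii) Run it on the second halves, with $j_k=\min\{\lfloor\tau_0N\rfloor,\lceil N^{2/3}/\pi_k\rceil\}$, and return the result.

**Convex strata.** For general $q$, fix a separating hyperplane for each pair of strata. Replace $A_k$ by the intersection of the $K-1$ open halfspaces on its side. By Assumption 1, this changes $A_k$ only by a $P$-null set. Put $\Lambda=5K^2$ and, for $k\ne l$ and $v\in\mathbb R^q$, define the convex set

$$B=B_{kl}(v)=\{x:\ x-v/\Lambda\in A_k,\quad x\in A_k,\quad x+v\in A_l\}.$$

By Prékopa's theorem [19], $t\mapsto P(B+tv)$ is log-concave. Hence

$$P_k(B-v/\Lambda)^\Lambda\,P_l(B+v)\le\frac{\Omega_k}{\Omega_l}\,P_k(B)^{\Lambda+1}.\tag{2.2}$$

We turn this inequality into a confidence bound, in the spirit of shape-restricted confidence bands [8, 10].

> **Procedure 2.**
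>
> (i) With $\zeta=6\sqrt{K\log m/m}$, let $\underline P_k=(\widehat P_k^{1/2}-\zeta)_+^2$ and $\overline P_k=(\widehat P_k^{1/2}+\zeta)^2$. Compute
> $$\hat r_{kl}=\sup_v\ \frac{\underline P_k(B-v/\Lambda)^\Lambda\,\underline P_l(B+v)}{\overline P_k(B)^{\Lambda+1}},\qquad B=B_{kl}(v).$$
>
> (ii) Let $\widehat W_1=1$. For $k\neq1$, let $\widehat W_k$ be the largest product $\hat r_{k_0k_1}\cdots\hat r_{k_{s-1}k_s}$ over simple paths $k=k_0,\dots,k_s=1$.
>
> (iii) Return $\widehat\Omega_k=\widehat W_k/\sum_l\widehat W_l$.

Neither procedure uses any parameter of $P$. The first only requires sorting. We make no claim about the computational cost of the second.

## 3. Empirical Risk Minimization without Overlap

### 3.1. Accuracy of the Estimated Weights

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with $q=1$. Then Procedure 1 satisfies*

$$\mathbb E\|\widehat\Omega-\Omega\|_1\le C\big(m^{-1/3}+\sqrt{K/m}\big).$$

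The strata may have arbitrary lengths and masses. The first term does not grow with $K$ because the bias of (2.1) is controlled by the curvature near the cut point, and all cut points share one budget of curvature. The proof is in Appendix A.1.

**Proposition 2.** *There is a universal constant $C_0$ with the following property. Let $\eta=C_0K^4(\log m/m)^{1/3}$. Suppose that Assumptions 1 and 2 hold and that $\Omega_1\ge2K\eta$. Then, in any dimension, Procedure 2 satisfies $\|\widehat\Omega-\Omega\|_1\le4K\eta$ with probability at least $1-1/m$.*

The condition only asks that one designated stratum have mass at least of the order of the claimed error. By comparison, the overlap assumption of [4] forces every stratum to have mass at least $\kappa$. Graph connectivity is replaced by the following lemma, which is derived from isoperimetry in Appendix A.2.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-1/m$.*

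*(a) $\hat r_{kl}\le\Omega_k/\Omega_l$ for all $k\neq l$.*

*(b) For every nonempty proper subset $S$ of $\{1,\dots,K\}$, there are $k\in S$ and $l\notin S$ with*

$$\hat r_{kl}\ge\Big(1-\frac\eta p\Big)\frac{\Omega_k}{\Omega_l},\qquad p=\min\Big\{\sum_{i\in S}\Omega_i,\ \sum_{i\notin S}\Omega_i\Big\}.$$

*Proof of Proposition 2.* Work on the event of Lemma 1, and put $y_k=\widehat W_k\Omega_1/\Omega_k$. By (a), $0\le y_k\le1=y_1$, and the product of the $\hat r$'s along any cycle is at most one. Hence $\widehat W_k\ge\hat r_{kl}\widehat W_l$ for all $k\ne l$.

Relabel the strata so that $1=y_1\ge\dots\ge y_K$, and let $p_i=\min\{\sum_{k\le i}\Omega_k,\sum_{k>i}\Omega_k\}$. If $p_i>\eta$, part (b) gives $l\le i<k$ with

$$y_{i+1}\ge y_k\ge(1-\eta/p_i)\,y_l\ge(1-\eta/p_i)\,y_i .$$

Thus $y_i-y_{i+1}\le\eta/p_i$, and this is trivially true when $p_i\le\eta$ as well.

Let $i^*$ be the first index with $\sum_{k\le i^*}\Omega_k\ge1/2$. For $i<i^*$ we have $p_i\ge\Omega_1$, so $y_{i^*}\ge1-K\eta/\Omega_1\ge1/2$. Moreover,

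$$\sum_k\Omega_k|y_k-y_{i^*}|=\sum_{i<K}p_i(y_i-y_{i+1})\le K\eta .$$

The vector $(\Omega_ky_k/y_{i^*})_k$ is therefore within $2K\eta$ of $\Omega$. Normalizing it gives $\widehat\Omega$ and at most doubles the distance. ∎

### 3.2. Generalization Ability of the Debiased Minimizers

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold. Then both $\mathbb E\sup_\theta|\widetilde L(\theta)-L(\theta)|$ and $\mathbb EL(\tilde\theta)-\inf_\theta L(\theta)$ are at most*

*(i) $C\big(\sqrt{V/m}+m^{-1/3}+\sqrt{K/m}\big)$ for Procedure 1, when $q=1$;*

*(ii) $C\big(\sqrt{V/m}+K^5(\log m/m)^{1/3}\big)$ for Procedure 2, for any $q$, when $\Omega_1\ge2K\eta$.*

*Proof.* Since $P=\sum_k\Omega_kP_k$,

$$\sup_\theta|\widetilde L(\theta)-L(\theta)|\le\|\widehat\Omega-\Omega\|_1+\sum_k\Omega_k\sup_\theta\Big|\int\psi(\cdot,\theta)\,d(\widehat P_k-P_k)\Big| .$$

Each supremum on the right has expectation at most $C\sqrt{V/m}$ [21, Theorems 2.6.7 and 2.14.1]. Propositions 1 and 2 bound the first term. The excess risk is at most twice the left-hand side. ∎

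Applied to half-lines, part (i) gives a bound of Dvoretzky–Kiefer–Wolfowitz type for disjoint samples:

$$\mathbb E\sup_x\big|(\widetilde P-P)((-\infty,x])\big|\le C\big(m^{-1/3}+\sqrt{K/m}\big).\tag{3.1}$$

### 3.3. Lower Bounds

The *majority problem* for a set $E$ has two rules, with losses $\mathbb I\{X\in E\}$ and $\mathbb I\{X\notin E\}$. It satisfies Assumption 3 with $V=1$. The learners below are arbitrary and may be randomized.

**Theorem 2.**

*(i) Take any partition of $\mathbb R^q$ into $K\ge2$ convex sets with nonempty interiors. For every learner, there is a log-concave $P$ satisfying Assumption 1, with $\Omega_1\ge1/4$, under which the expected excess risk in the majority problem for $A_1$ is at least $c\,m^{-1/3}$.*

*(ii) Let $0\le\kappa\le1/(4K)$ and $A_k=\big[\frac{k-1}K,\frac kK+\kappa\big)$. For every learner, there is a log-concave density on $[0,1]$, with values in $[1/e,e]$, under which the expected excess risk in the majority problem for $[0,1/2]$ is at least*

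$$c\,\min\Big\{1,\ \sqrt{\frac Km}+\min\Big(m^{-1/3},\frac1{\sqrt{\kappa m}}\Big)\Big\}.\tag{3.2}$$

*The same lower bound holds for estimating $P\{X\le1/2\}$.*

The proof is in Appendix A.3. With $\kappa=0$, part (ii) matches (3.1) and, for bounded $V$, Theorem 1(i). The minimax rate for $K$ disjoint intervals is thus $\min\{1,m^{-1/3}+\sqrt{K/m}\}$. By part (i), the exponent $1/3$ cannot be improved for any convex partition.

**Remark 1 (What overlap is worth).** In part (ii), consecutive strata share a mass of order $\kappa$, so $\kappa$ is the overlap parameter of [4] up to a constant. The bound (3.2) keeps its order for all $\kappa\le m^{-1/3}$. When $K\ge m^{1/3}$, it keeps its order up to $\kappa=1/(4K)$. In these regimes, no method that exploits the overlaps has a better worst-case rate than Procedure 1 has without them. In terms of the total sample size $n=Km$, consistency on this design requires $K=o(\sqrt n)$, with or without overlap.

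Finally, Theorem 1(ii) needs convexity of the strata as well as log-concavity of the target.

**Proposition 3.** *Let $K=O(\log m)$ be the least integer with $(K-1)!\ge100m$. There are a dimension $q$, a partition of $[0,1]^q$ into $K$ nonconvex strata and a majority problem with the following property. Every learner has expected excess risk at least $1/20$ under the uniform distribution on some box, for which all $\Omega_k>0$ and $\Omega_1\ge1/3$.*

*Proof.* Let $q$ be even. Call a coordinate *large* if it exceeds $1-1/q$, and let $\ell(x)$ count the large coordinates of $x$. Put $A_k=\{\ell\equiv k-1 \bmod K\}$ and $E=\{\ell=0\}$. For $S\subset\{1,\dots,q\}$, let $P^S$ be uniform on the box where no coordinate outside $S$ is large. We compare two hypotheses: $S=\{1,\dots,q\}$, and $S$ uniformly random of size $q/2$.

As $q\to\infty$, $\ell(X)$ tends to a Poisson variable with mean $1$ or $1/2$, respectively. So $P^S(E)$ tends to $e^{-1}$ or $e^{-1/2}$. For large $q$, the optimal rules therefore differ, and the wrong rule costs at least $1/5$.

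In the limit, $P_k^S\{\ell\ne k-1\}\le\sum_{i\ge1}1/(iK)!\le2/K!$. Consider the event that every observation of $\mathcal D_k$ has exactly $k-1$ large coordinates, for all $k$, and that no coordinate is large in two observations. Under both hypotheses its probability is at least $1-2Km/K!-o(1)\ge0.9$. By symmetry, the data have the same conditional law on this event under both hypotheses. Any learner thus errs with probability at least $0.45$ under one of them. ∎

## 4. Conclusion

When the stratifying covariate is log-concave, debiased ERM does not need overlapping samples. For intervals, the exact cost is $m^{-1/3}+\sqrt{K/m}$, and log-concavity does the work of an overlap of mass $m^{-1/3}$. For convex partitions, the exponent $1/3$ remains optimal and the dimension plays no role.

Three points remain open for general convex partitions. We have not determined the optimal power of $K$, whether the logarithm is needed, or whether the condition on $\Omega_1$ can be dropped.

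## Appendix A. Technical Proofs

### A.1. Proof of Proposition 1

Let $F$ be the distribution function of $X$, and put $u_k=F(a_k)$, $u_0=0$, $u_K=1$. The function $I=f\circ F^{-1}$ is positive and concave on $(0,1)$ [2], because $I'=(\log f)'\circ F^{-1}$ is nonincreasing. Consequently,

$$I(u)/u\ \text{ is nonincreasing},\qquad I(u)/(1-u)\ \text{ is nondecreasing}.\tag{A.1}$$

Let $\lambda=\log I$, and let $\nu$ be the measure $-d\lambda'=-dI'/I+\lambda'^2du$. By (A.1), $-1/(1-u)\le\lambda'(u)\le1/u$. Hence

$$\nu(du)\ge\lambda'(u)^2\,du,\qquad\nu([a,b])\le\frac1a+\frac1{1-b}.\tag{A.2}$$

A *window* at $u$ is an interval $J=(u-2w,u)$ or $J=(u,u+2w)$ whose closure lies in $(0,1)$. With the corresponding sign, define

$$d(x)=\int_0^x\frac{dy}{I(u\mp y)},\qquad\beta(J)=\log\frac{w\,d(2w)}{2\,I(u)\,d(w)^2}.$$

Let $\bar f_k(a)$ be (2.1) with each $D_{(i)}$ replaced by the $i/(N+1)$-quantile of $|X-a|$ under $P_k$. Put $w_k=j_k\Omega_k/(N+1)\le\tau_0\Omega_k$. Since $(F^{-1})'=1/I$,

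$$\bar f_k(a)=e^{\beta(J)}f(a)/\Omega_k,\tag{A.3}$$

where $J\subset(u_{k-1},u_k)$ is the window of length $2w_k$ at $F(a)$.

**Lemma 2.** *Every window satisfies $0\le\beta(J)\le7w\,\nu(J)$. If $J=(u-2w,u)$ with $u\ge1/2$ and $w\le1/8$, then also $e^{\beta(J)}\le1+Cw/(1-u)$.*

*Proof.* For the lower bound, let $H(x)=I(u\mp x)/I(u)$. Choose $\gamma>-1/w$ such that $\int_0^wdx/(1+\gamma x)=\int_0^wdx/H(x)$. The concave function $H(x)-1-\gamma x$ vanishes at $0$ and at some point of $(0,w)$. It is therefore nonpositive on $[w,2w]$. In particular $y=\gamma w>-1/2$, and

$$e^{\beta(J)}\ge\frac{\log(1+2y)}{2y}\Big(\frac y{\log(1+y)}\Big)^2\ge\frac1{1+y}\,(1+y)=1 .$$

The second inequality holds because the logarithmic mean lies between the geometric and arithmetic means. The case $y=0$ is read by continuity.

For the upper bound, let $\gamma'$ be the point of smallest modulus in $[\inf_J\lambda',\sup_J\lambda']$. By (A.2), $2w\gamma'^2\le\nu(J)$. Replace $\lambda$ by the affine function with slope $\gamma'$ that agrees with it at $u$. This changes $\lambda$ on $J$ by at most $2w\nu(J)$, and so changes $\beta(J)$ by at most $6w\nu(J)$. For the affine function, $e^\beta=(y/2)\coth(y/2)\le1+y^2/12$ with $y=\gamma'w$. Hence $\beta(J)\le7w\nu(J)$.

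For the last claim, (A.2) gives $\nu(J)\le3/(1-u)$, which settles the case $w\le1-u$. If $w>1-u$, then (A.1) gives

$$d(2w)\le3d(w),\qquad I(u)\,d(w)\ge\frac{w(1-u)}{1-u+w}.$$

Therefore $e^{\beta(J)}\le3w/(1-u)$. ∎

Let $\bar\Omega$ be the output of the matching step with $\bar f_k$ in place of $\widehat f_k$. Put $T_k=\min\{\sum_{l\le k}\Omega_l,\sum_{l\ge k}\Omega_l\}$, and define $\bar T_k$ from $\bar\Omega$ in the same way.

**Lemma 3.** *If $\tau_0$ is a small enough universal constant, then*

$$\|\bar\Omega-\Omega\|_1\le C\max_kw_kT_k^{-1/4},\qquad\text{and}\qquad\bar\Omega_k\bar T_k^{-1/2}\ge c\,\Omega_kT_k^{-1/4}\quad\text{for all }k.$$

*Proof.* Choose $k_0$ with $u_{k_0-1}\le1/2\le u_{k_0}$. Write $\bar\Omega_k=\rho_k\Omega_k/\Gamma$, where $\rho_{k_0}=1$ and $\Gamma=\sum_k\rho_k\Omega_k$. We treat $k\ge k_0$; the other side follows by reflection. Let $\beta_k$ and $\beta'_k$ be the errors of the windows at the right and left ends of stratum $k$. By (A.3),

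$$\log\rho_k=\sum_{k_0\le l<k}\beta_l-\sum_{k_0<l\le k}\beta'_l .$$

*Blocks.* Put $t_k=\sum_{l\ge k}\Omega_l$, so that $T_k\le t_k\le2T_k$. Let $k_{b+1}$ be the first index with $t_{k_{b+1}}\le t_{k_b}/2$, stopping at $K+1$. Block $b$ consists of the indices $k_b\le k<k_{b+1}$. Let $s_b=t_{k_b}\le2^{-b}$, and let $W_b\le\tau_0s_b$ be the largest $w_k$ in the block.

Consider the windows of block $b$ that appear in the formula for $\log\rho$, apart from the one at the right end of its last stratum. They are disjoint and lie in $[1/4,1-s_b/4]$, whose $\nu$-measure is at most $8/s_b$. By Lemma 2, their errors sum to at most $56W_b/s_b$. The remaining window, which is absent in the last block, satisfies $e^\beta\le1+CW_b/s_{b+1}$.

*Underestimation.* All errors are nonnegative, so $\log\rho_k\ge-56\sum_{i\le b}W_i/s_i$ for $k$ in block $b$. Since $56\tau_0\le\frac12\log2$, it follows that

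$$\rho_k\ge2^{-(b+1)/2}\ge(t_k/2)^{1/2},\qquad\sum_{k\ge k_0}(1-\rho_k)_+\Omega_k\le56\sum_bW_b .\tag{A.4}$$

*Overestimation.* Let $\rho_k^+=\exp\sum_{k_0\le l<k}\beta_l\ge\rho_k$, and put $G_b=\sum_{k\ge k_b}(\rho^+_k/\rho^+_{k_b}-1)\Omega_k$. The ratio $\rho_k^+/\rho_{k_b}^+$ is at most $1+CW_b/s_b$ inside block $b$, and at most $1+CW_b/s_{b+1}$ at $k=k_{b+1}$. Thus

$$G_b\le CW_b+(1+CW_b/s_{b+1})\,G_{b+1},$$

with $G_b\le CW_b$ for the last block. The constants do not depend on $\tau_0$. If $G_{b+1}\le s_{b+1}$, we obtain

$$G_b\le CW_b+G_{b+1}\le C\tau_0s_b+s_b/2\le s_b$$

for $\tau_0$ small enough. Backward induction gives $G_0\le s_0$ and $G_0\le C\sum_bW_b$. Starting the same argument from any $k\ge k_0$ also gives

$$\sum_{l\ge k}\rho_l\Omega_l\le2\rho_kt_k .\tag{A.5}$$

*Conclusion.* We have $W_b\le2^{-b/4}\max_kw_kT_k^{-1/4}$. With (A.4) and the bound on $G_0$, this yields $\sum_k|\rho_k-1|\Omega_k\le C\max_kw_kT_k^{-1/4}$. Normalizing at most doubles this, which proves the first claim.

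By (A.5) and its mirror image, $\Gamma\le4$. Then (A.5) and (A.4) give

$$\bar\Omega_k\bar T_k^{-1/2}\ge\Omega_k\Big(\frac{\rho_k}{2\Gamma t_k}\Big)^{1/2}\ge c\,\Omega_kT_k^{-1/4}.\qquad∎$$

**Lemma 4.** *For fixed $j_1,\dots,j_K$, let $\widehat\Omega$ be the output of the matching step, and let*

$$\Xi=\min\Big\{1,\ \max_{k,l}\log\frac{\widehat\Omega_k/\bar\Omega_k}{\widehat\Omega_l/\bar\Omega_l}\Big\}.$$

*Then $\|\widehat\Omega-\bar\Omega\|_1\le2\Xi$ and $\mathbb E\,\Xi\le C\sigma$, where $\sigma^2=\sum_k1/j_k$.*

*Proof.* If $\Xi<1$, every ratio $\widehat\Omega_k/\bar\Omega_k$ lies in $[e^{-\Xi},e^\Xi]$. This gives the first claim.

Fix a stratum and one of its cut points $a$. Let $D$ be the quantile function of $|X-a|$ under $P_k$. This law is log-concave, so $1/D'$ is concave and satisfies (A.1). For $s\le1/2$, it follows that $|D''(s)|\le D'(s)/s$ almost everywhere and $D(s)\ge sD'(s)/2$. Hence

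$$0\le(\log D)'(s)\le2/s,\qquad|(\log D)''(s)|\le6/s^2 .$$

Write $D_{(i)}=D(U_{(i)})$ with uniform order statistics $U_{(i)}$. For $i\in\{j_k,2j_k\}$, the variable $\xi=(N+1)U_{(i)}/i-1$ has mean zero and variance at most $1/j_k$. When $|\xi|\le1/2$,

$$\log D_{(i)}-\log D\big(i/(N+1)\big)=\alpha\xi+O(\xi^2),$$

with a deterministic $\alpha\in[0,2]$.

Let $\Sigma$ be the sum of all the $\xi^2$, so that $\mathbb E\Sigma\le4\sigma^2$. The $\xi$'s form four families, according to the end of the stratum and to whether $i=j_k$ or $i=2j_k$. Within each family they are independent. On $\{\Sigma\le1/4\}$ we therefore have

$$\log\frac{\widehat\Omega_k/\bar\Omega_k}{\widehat\Omega_1/\bar\Omega_1}=M_k+O(\Sigma),$$

where $M_k$ is a sum of four martingales, each with variance at most $C\sigma^2$. By Doob's inequality, $\mathbb E\max_k|M_k|\le C\sigma$. Also $\mathbb P\{\Sigma>1/4\}\le16\sigma^2$. Thus $\mathbb E\,\Xi\le C(\sigma+\sigma^2)$, which suffices because $\Xi\le1$. ∎

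*Proof of Proposition 1.* Whatever the output of step (i), we have $\pi_k\le1$ and $\sum_k\pi_k\le2\int_0^1u^{-1/2}du=4$. In step (ii), therefore,

$$\sigma^2\le CK/N+4N^{-2/3},\qquad w_k\le2N^{-1/3}\Omega_k/\pi_k .$$

By Lemma 4, step (i) has $\Xi<1$ except with probability at most $C\sqrt{K/N}$. In that case, the second claim of Lemma 3 gives $\pi_k\ge c\,\Omega_kT_k^{-1/4}$. Hence $w_kT_k^{-1/4}\le CN^{-1/3}$ in step (ii).

Now condition on the first halves of the samples. The first claim of Lemma 3 bounds $\|\bar\Omega-\Omega\|_1$ by $CN^{-1/3}$. Lemma 4 bounds the expectation of $\|\widehat\Omega-\bar\Omega\|_1$ by $C(\sqrt{K/N}+N^{-1/3})$. ∎

### A.2. Proof of Lemma 1

**Confidence bounds.** For a fixed pair $\{k,l\}$, all sets used in Procedure 2 are intersections of halfspaces with at most $2K$ fixed normals. Their shatter coefficient on $2m$ points is at most $\mathsf S=(2m+1)^{2K}$.

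The relative deviation inequalities [3, Theorem 5.1] state that each of $(P_k-\widehat P_k)/P_k^{1/2}$ and $(\widehat P_k-P_k)/\widehat P_k^{1/2}$ is uniformly at most $2\sqrt{\log(4\mathsf S/\alpha)/m}$ with probability at least $1-\alpha$. Take $\alpha=1/(2K^2m)$. With probability at least $1-1/m$, we then have $|\widehat P_k^{1/2}-P_k^{1/2}|\le\zeta$ on all sets used, and so $\underline P_k\le P_k\le\overline P_k$. We work on this event. Claim (a) follows from (2.2).

**Reduction.** The procedure depends on $x$ and $v$ only through their projections on the span of the $\binom K2$ normals, and it is affine invariant. Marginals of log-concave densities are log-concave. We may thus assume that $q\le K^2$ and that $X$ has mean zero and identity covariance. We use three published facts about such vectors.

- **(F1)** For every unit vector $a$, the density of $\langle a,X\rangle$ is at most $1$ [16, Lemma 5.5].
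- **(F2)** $f(x)\ge e^{-Cq}\sup f$ whenever $\|x\|\le1/9$ [16, Theorem 5.14].
- **(F3)** For Lipschitz $g$, $\inf_{t}\mathbb E|g(X)-t|\le C\sqrt{\log(q+1)}\ \mathbb E\|\nabla g(X)\|$. This is Klartag's bound [14] for the isoperimetric problem of [11].

Contracting towards the centre and using isoperimetry to cross a cut are devices borrowed from the analysis of geometric random walks [11, 16].

Fix $S$ and put $U=\bigcup_{k\in S}A_k$. Claim (b) is trivial if $p\le\eta$, so assume $p>\eta$. Set

$$h=\Big(\frac{p\log m}m\Big)^{1/3},\qquad\delta=\frac{c_1p}{K^2},\qquad R=\frac\delta{270Kh},$$

where $c_1$ is a small universal constant. Since $p\ge C_0K^4h$, taking $C_0$ large ensures $R\ge2$ and $3K^2h\le p/4$.

**Step 1: contraction.** Let $P'$ be the law of $X'=(1-\delta)X$. For $\|w\|\le\delta/9$, log-concavity and (F2) give

$$f((1-\delta)x+w)\ge f(x)^{1-\delta}f(w/\delta)^\delta\ge e^{-Cq\delta}f(x).\tag{A.6}$$

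Changing variables, we obtain, for small $c_1$ and every Borel set $E$,

$$P(E+w)\ge(1-\delta)^qe^{-Cq\delta}P'(E)\ge(1-p/2)\,P'(E).\tag{A.7}$$

With $w=0$, this shows that $P$ and $P'$ are within $p/2$ in total variation. Hence $P'(U)$ and $P'(U^c)$ are both at least $p/2$.

**Step 2: many points see both sides of the cut.** Let $\xi$ be a standard Gaussian vector, and put

$$u(x)=\mathbb P\{x+h\xi\in U\},\qquad g=\min\{1,(3u-1)_+\},\qquad\mathcal M=\{1/3\le u\le2/3\}.$$

Since $\|\nabla u\|\le1/h$, we have $\|\nabla g\|\le(3/h)\,\mathbb I_{\mathcal M}$.

By (F1), a given hyperplane separates $X'$ from $X'+h\xi$ with probability at most $2h$. So $\mathbb E|u(X')-\mathbb I_U(X')|\le K^2h$, and $\mathbb E|g(X')-\mathbb I_U(X')|\le3K^2h\le p/4$. By Step 1, $\inf_t\mathbb E|g(X')-t|\ge p/4$. Inequality (F3) also holds for $X'$, and it yields

$$P'(\mathcal M)\ge c\,hp/\sqrt{\log K}.$$

**Step 3: a crossing set.** Take $x\in\mathcal M$ with $f(x/(1-\delta))>0$. Let $\xi'$ be an independent copy of $\xi$, and put $Y=x+h\xi$ and $v=h(\xi'-\xi)$. Then:

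- With probability $u(x)(1-u(x))\ge2/9$, we have $Y\in U$ and $Y+v\notin U$.
- With probability at least $0.98$, both $\|\xi\|$ and $\|\xi'\|$ are at most $10K$. In that case $f(Y+v)>0$ by (A.6), so $Y+v$ almost surely lies in some stratum.
- Given $v$, the point $Y$ is Gaussian with covariance $(h^2/2)\,\mathrm{Id}$. A given hyperplane thus separates $Y$ from $Y-v/\Lambda$ with probability at most $1/\Lambda$. The probability that one of the $\binom K2$ hyperplanes does so is at most $1/10$.

So, with probability at least $1/10$, both norms are at most $10K$ and $Y\in B_{kl}(v)$ for some $k\in S$ and $l\notin S$.

Integrate over $x$ with respect to $P'$. By Fubini's theorem and the pigeonhole principle, there are fixed $\xi,\xi'$ of norm at most $10K$ and a fixed pair $k\in S$, $l\notin S$ such that $B=B_{kl}(v)$ satisfies

$$P'(B-h\xi)\ge2\mu,\qquad\mu=\frac{c\,hp}{K^2\sqrt{\log K}} .$$

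**Step 4: (2.2) is nearly an equality.** For $|t|\le R$ we have $\|h\xi+tv\|\le\delta/9$, so (A.7) gives $P(B+tv)\ge\mu$. On the other hand, $B$ lies in a slab of width $\|v\|\le20Kh$ along the hyperplane separating $A_k$ from $A_l$. By (F1), $P(B+tv)\le20Kh$.

The concave function $\varphi(t)=\log P(B+tv)$ therefore oscillates by at most $C\log(K/p)$ on $[-R,R]$. Its Lipschitz constant on $[-1,1]$ is thus at most $C\log(K/p)/R$. Hence

$$\frac{P_k(B-v/\Lambda)^\Lambda P_l(B+v)}{P_k(B)^{\Lambda+1}}=\frac{\Omega_k}{\Omega_l}\,e^{\Lambda[\varphi(-1/\Lambda)-\varphi(0)]+\varphi(1)-\varphi(0)}\ge\frac{\Omega_k}{\Omega_l}\Big(1-\frac{CK^3h\log(K/p)}p\Big).$$

The three conditional probabilities on the left are at least $\mu$. Replacing them by their confidence bounds multiplies the ratio by at least $1-C\Lambda\zeta/\sqrt\mu$. Since $\log m/m=h^3/p$, this factor is at least $1-CK^4h/p$.

The total relative loss is therefore at most

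$$\frac{CK^4h\log(e/p)}p\le\frac{CK^4}p\Big(\frac{\log m}m\Big)^{1/3},$$

because $p^{1/3}\log(e/p)$ is bounded. The constant does not depend on $C_0$, so (b) follows for $C_0$ large enough. ∎

### A.3. Proof of Theorem 2

We use Le Cam's two-point method [20]. Let $P^\pm$ have densities $f_\pm$. Suppose that, on each $A_k$, $\log(f_+/f_-)$ equals a constant plus a function $g_k$ with $|g_k|\le1$. Bounding Kullback–Leibler divergences by $\chi^2$ divergences, the divergence between the two laws of the data is at most

$$Cm\sum_k\int g_k^2\,dP_k^-.\tag{A.8}$$

If (A.8) is at most $1/8$, the two laws are within $1/4$ in total variation, and every test errs with probability at least $3/8$ under one of them. If moreover $P^+(E)$ and $P^-(E)$ lie on opposite sides of $1/2$, each at distance at least $\Delta$, the expected excess risk in the majority problem for $E$ is at least $c\Delta$. So is the expected error in estimating $P(E)$.

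**Part (i).** The closure of $A_1$ is a polyhedron. Choose a point of one of its facets that lies on no separating hyperplane other than that of the facet. Near this point there are exactly two strata, $A_1$ and some $A_l$. Choose affine coordinates in which they split $[-2,2]^q$ along $\{x_1=0\}$. For $h=c\,m^{-1/3}$ and $M\ge3$, let

$$f_\pm(x)\propto\exp\big(-\max\{|x_1\mp h|,\ M(\|x\|_\infty-1)\}\big).$$

These densities are positive and log-concave, and they coincide outside $[-2,2]^q$. All other strata thus have the same conditional law under both.

As $M\to\infty$, the two distributions converge in total variation to those with densities proportional to $e^{-|x_1\mp h|}$ on $[-1,1]^q$. For these limits, the contribution of $A_1$ and $A_l$ to (A.8) is at most $Cmh^3\le1/8$, as in Example 1. The two limiting values of $P(A_1)$ lie on opposite sides of $1/2$, at a distance of order $h$. Taking $M$ large proves the claim.

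**Part (ii).** First take $f_\pm(x)\propto e^{\pm sx}$ on $[0,1]$, with $s=c\min\{1,\sqrt{K/m}\}$. We may choose $|g_k|\le2s/K$, so (A.8) is at most $Cms^2/K\le1/8$. This gives the lower bound $c\min\{1,\sqrt{K/m}\}$. If $m^{-1/3}>1/(4K)$, then $m^{-1/3}\le2\sqrt{K/m}$, and (3.2) follows.

Otherwise, put

$$h=\max\{\kappa,m^{-1/3}\}\le\frac1{4K},\qquad\Delta=\frac c{\sqrt{mh}}\le h,\qquad s=\frac\Delta{Kh}\le\frac1K .$$

Place a shifted kink at every cut point:

$$f_\pm(x)\propto\exp\Big(-s\sum_{k=1}^{K-1}\Big|x-\frac kK\mp h\Big|\Big),\qquad x\in[0,1].$$

These densities are log-concave, take values in $[1/e,e]$, and satisfy $f_-(x)=f_+(1-x)$. With $\chi(t)=\max\{-h,\min\{t,h\}\}$,

$$\log\frac{f_+(x)}{f_-(x)}=2s\sum_{k=1}^{K-1}\chi\Big(x-\frac kK\Big).$$

This staircase is constant on $[\frac{k-1}K+h,\frac kK-h]$. Because $\kappa\le h$, the rest of $A_k$ has conditional probability at most $CKh$. There the staircase differs from that constant by at most $4sh$. So (A.8) is at most $CmK^2s^2h^3=Cmh\Delta^2\le1/8$.

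Pairing $k$ with $K-k$ shows that the staircase is nonnegative on $[1/2,1]$. For $x\ge3/4$, every $k$ with $|k-K/2|\le(K-1)/4$ contributes $2sh$. There are at least $K/4$ such indices, and the other pairs contribute nonnegative amounts. The staircase is thus at least $\Delta/2$ on $[3/4,1]$, and

$$P^+\{X>1/2\}-P^+\{X\le1/2\}=\int_{1/2}^1(f_+-f_-)\ge\frac\Delta{8e}.$$

The sign is reversed under $P^-$. Since $\Delta=c\min\{m^{-1/3},(\kappa m)^{-1/2}\}$, the two constructions together give (3.2). ∎
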